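# On the Cost of Dispatching Nearby Robots in Mobile Robotic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $m$ double integrator robots serves rare requests that are uniformly distributed in a square. Savla and Frazzoli showed that keeping the idle robots in motion lowers the expected response time from order $m^{-1/4}$ to order $m^{-1/3}$. We determine how much of this gain survives when requests have to go to nearby robots. If the dispatched robot has mean rank at most $k$ in Euclidean distance from the request, then the expected response time is $\Omega((mk)^{-1/4})$, however the robots move while idle. A further lower bound and a matching algorithm give the optimal cost within an absolute constant factor, for all $m$, $k$ and physical parameters. For fixed physical parameters, cost $O(m^{-1/3})$ therefore requires passing over $\Omega(m^{1/3})$ closer robots per request on average. If the nearest robot is always dispatched, waiting at rest is exactly optimal for every $m$. Differential drive robots, in contrast, attain order $m^{-1/3}$ with nearest-robot dispatch.

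## 1 Introduction

Coverage algorithms for robotic networks commonly give each task to the closest robot. The rule needs only range measurements, and it underlies Voronoi-based coverage control [5]. For omni-directional vehicles in light load it is optimal when combined with waiting at median locations [1]. When vehicles can be busy, it may pay to send a more distant one [4]. This paper concerns a different reason for doing so, namely inertia, which matters even when every robot is idle.

Dynamic routing under motion constraints is studied in [6, 8] and surveyed in [3]. The closest work is that of Savla and Frazzoli [9], who treat double integrator (DI) and differential drive (DD) robots. For DI robots, their Median Stationing (MS) algorithm has cost of order at least $m^{-1/4}$. Their Strip Loitering (SL) algorithm, adapted from a policy for Dubins vehicles (see [6]), attains the optimal order $m^{-1/3}$. They call the switch that a growing network must make an *endogenous reconfiguration*.

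The switch from MS to SL changes two things. The robots start to move, and a request no longer goes to the closest of them. In [9] the second change is noted in passing, and the assignment rule is justified by the ease of its analysis. It is natural to ask whether a better loitering pattern would give the same improvement while dispatching the nearest robot, or one of the few nearest. We are not aware of an earlier lower bound for moving DI robots that depends on such a restriction.

The paper makes three contributions. First, for uniform demand in a square, every DI algorithm with cost $T$ and mean dispatch rank $K$ satisfies
$$mKT^4\ \ge\ c\,\mathcal A/u_{\max}^2,$$
where $\mathcal A$ is the area, $u_{\max}$ is the acceleration bound and $c>0$ is absolute. The algorithm-independent bounds in [9] examine the network at a single instant. The new inequality can fail at a single instant, and its proof follows the robots through time. Second, we determine the optimal cost under every rank constraint, up to an absolute factor. Third, we show that nearest-robot dispatch removes the advantage of motion for DI robots at every density, whereas it leaves the optimal exponent for DD robots unchanged.

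## 2 Problem Formulation and Preliminary Concepts

This section defines the rank of a dispatch rule and states the main result.

### Problem Formulation

The environment $\mathcal Q$ is a square of area $\mathcal A$. A DI robot has state $g=(p,w)$, where $p\in\mathbb R^2$ and
$$\dot p=w,\qquad \|w\|\le v_{\max},\qquad \|\dot w\|\le u_{\max}.$$
Robots are points and may leave $\mathcal Q$. Let $t^*(g,q)$ be the minimum time needed to reach the point $q$ from the state $g$. As in [9], the terminal velocity is free.

We work in the light-load model, in which a request finds all robots idle. An *algorithm* $\pi$ consists of admissible idle trajectories $g_j(t)=(p_j(t),w_j(t))$, for $t\ge0$ and $j=1,\dots,m$, together with a measurable dispatch rule $i(q,t)$. Robot $i=i(q,t)$ is the *responder* to a request that appears at $q$ at time $t$. Its response time, distance and *rank* are
$$\tau(q,t)=t^*(g_i(t),q),\qquad d(q,t)=\|p_i(t)-q\|,$$
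$$\kappa(q,t)=1+\#\{j:\|p_j(t)-q\|<d(q,t)\}.$$
Thus $\kappa\equiv1$ is nearest-robot dispatch. If robots are polled in order of distance, at least $\kappa$ must be polled to find the responder.

The location $q$ is uniform in $\mathcal Q$, and the time $t$ is independent and exponential with rate $\lambda$. Write $T_\lambda=\mathrm E[\tau]$ and $K_\lambda=\mathrm E[\kappa]$. The *coverage cost* and the *mean rank* are
$$T_\pi=\limsup_{\lambda\to0^+}T_\lambda,\qquad K_\pi=\limsup_{\lambda\to0^+}K_\lambda .$$
For $k\ge1$, let $T_{\rm opt}(k)=\inf\{T_\pi:K_\pi\le k\}$.

**Remark 1.** One may think of $t=0$ as the moment when the previous request was fulfilled, so that some robot is in $\mathcal Q$. The estimates behind our lower bounds are then uniform over the trajectories and can be averaged. Hence the bounds also apply to randomized algorithms and to algorithms that depend on $\lambda$ or on earlier requests. In our constructions the responder can rejoin its idle trajectory in bounded time, which is negligible as $\lambda\to0^+$.

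### The Trade-off between Rank and Cost

Let $\bar v=\min\{v_{\max},(u_{\max}\sqrt{\mathcal A})^{1/2}\}$. Theorems 1, 2 and 5 together show that, for all $m\ge1$ and $k\ge1$,
$$
T_{\rm opt}(k)\ \asymp\ \Big(\frac{\mathcal A}{u_{\max}^2\,mk}\Big)^{1/4}+\Big(\frac{\mathcal A}{u_{\max}\bar v\,m}\Big)^{1/3}+\frac1{v_{\max}}\Big(\frac{\mathcal A}{m}\Big)^{1/2}. \tag{1}
$$
Here $\asymp$ means that the ratio of the two sides lies between two positive absolute constants.

For DI robots we choose units so that $\mathcal Q=[0,1]^2$ and $u_{\max}=1$. Then $\bar v=\min\{v_{\max},1\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $|E|$ for area and $B(p,r)$ for a closed disc. Throughout, $\lambda\le\min\{1,1/v_{\max}\}$.

## 3 Lower Bounds

We first obtain the two terms of (1) that do not involve $k$. We then prove the bound involving the rank, and finish with an exact result for nearest-robot dispatch.

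### Reachable Sets

Let $\mathcal R_s(g)=\{q:t^*(g,q)\le s\}$. The first lemma collects elementary facts of the kind used in [9].

**Lemma 1 (Reachable sets).** *Let $g=(p,w)$ and $s>0$.*

1. *The set $\mathcal R_s(g)$ meets any disc of radius $\varrho$ in area at most $2\varrho s^2$. Moreover, $|\mathcal R_s(g)|\le\min\{\|w\|s^3+s^4,\ 4v_{\max}^2s^2\}$.*
2. *If $x=t^*(g,q)$, then $\big|\,\|q-p\|-x\|w\|\,\big|\le x^2/2$.*
3. *If $x=t^*(g,q)$, then every admissible trajectory starting from $g$ is within $x^2$ of $q$ at time $x$.*

*Proof.* At time $x$, every admissible trajectory is within $x^2/2$ of $p+xw$. This gives parts 2 and 3. It also places $\mathcal R_s(g)$ within $s^2/2$ of the segment $[p,p+sw]$, and hence in a strip of width $s^2$. Together with $\mathcal R_s(g)\subset B(p,v_{\max}s)$, this gives part 1. ∎

A very fast robot has a large reachable set, but it cannot stay near $\mathcal Q$.

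**Lemma 2 (Fast robots).** *If $0<s\le1\le V$, then for each robot $j$,*
$$\Pr\big[\|w_j(t)\|\ge V,\ q\in\mathcal R_s(g_j(t))\big]\le Cs^3/V.$$

*Proof.* Fix $v\in\{V,2V,4V,\dots\}$ with $v\le v_{\max}$. Let $S$ be the set of times at which $v\le\|w_j\|<2v$ and $\mathcal R_s(g_j)$ meets $\mathcal Q$. At these times the robot is within $2vs+s^2/2$ of $\mathcal Q$. Its positions at two such times are therefore at most $4(1+vs)$ apart.

If $t,t'\in S$ and $0<t'-t\le v$, the acceleration bound gives $\|p_j(t')-p_j(t)\|\ge v(t'-t)/2$. So $S$ meets each interval of length $v$ in measure at most $8(1+vs)/v$. Since $\lambda v\le1$,
$$\Pr[t\in S]\le\frac{\lambda}{1-e^{-\lambda v}}\cdot\frac{8(1+vs)}v\le\frac{16(1+vs)}{v^2}.$$
For $t\in S$, Lemma 1 gives $|\mathcal R_s(g_j(t))\cap\mathcal Q|\le3s^2\min\{1,vs\}$. The product of the two bounds is at most $96s^3/v$. Summing over $v$ proves the lemma. ∎

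**Theorem 1 (Lower bound for arbitrary dispatch).** *Every DI algorithm satisfies*
$$T_\pi\ge c\,(m\bar v)^{-1/3}\qquad\text{and}\qquad T_\pi\ge\frac{c}{v_{\max}\sqrt m}.$$

*Proof.* By Lemma 1, $\Pr[\tau\le s]\le4mv_{\max}^2s^2$. We claim that also $\Pr[\tau\le s]\le Cm\bar vs^3$ for all $s>0$.

Suppose $s\le\bar v$. A robot contributes at most $2\bar vs^3$ from the times when its speed is at most $\bar v$. Higher speeds occur only if $\bar v=1$, and Lemma 2 bounds their contribution by $Cs^3$. If $s>\bar v=v_{\max}$, the claim follows from the first estimate. If $s>\bar v=1$, it is trivial.

Markov's inequality gives $\Pr[\tau\le2T_\lambda]\ge1/2$. Taking $s=2T_\lambda$ yields both bounds. ∎

**Remark 2.** The second bound is the classical one. The first replaces $v_{\max}$ by $\bar v$ in [9, Theorem 1], apart from the constant. This removes a gap between that theorem and the SL bound which is unbounded as $v_{\max}\to\infty$.

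### Dispatch of Bounded Mean Rank

A responder that is far away but has low rank must be heading into a region containing few robots. By Lemma 1(3), it crosses that region even if no request appears. If much of the region is served in this way, a crowd of robots crosses it.

Now consider a request that appears inside the passing crowd. A distant responder has high rank. The few robots that were already in the region can reach little of it quickly. A nearby robot that has just arrived is moving so fast that its reachable set is very thin. The next lemma quantifies these three facts.

Fix real parameters
$$0<s\le\tfrac12,\qquad 0<\varepsilon\le1,\qquad n\ge1,\qquad b\ge ns^2/\varepsilon. \tag{2}$$
In particular, $b\ge s^2$.

**Lemma 3 (Crossing a sparse square).** *Let $W\subset\mathcal Q$ be a square with center $z$ and side $r\ge1600\,b$. Suppose that fewer than $n$ robots lie in $B(z,2r)$ at time $t$. Put $I=[t,t+3s]$ and*
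$$E=\{q\in W:\ s<\tau(q,t)\le2s,\ d(q,t)\le6r\}.$$
*Then*
$$
|E|\le\frac{6s}{b}\int_I\!\int_W\kappa\ +\ \frac1s\sqrt{\frac n{\varepsilon b}}\int_I\!\int_W\tau\ +\ 32\varepsilon r^2\ +\ \frac{Cb}{s}\int_I\sum_{j\in F_W(t')}\frac{r^2}{\|w_j(t')\|^2}\,dt', \tag{3}
$$
*where $F_W(t')=\{j:\ p_j(t')\in B(z,r),\ \|w_j(t')\|\ge r/(4s)\}$.*

*Proof.* Set
$$N=\big\lfloor\sqrt{r/b}\big\rfloor\ge40,\qquad h=\frac rN,\qquad\sigma=\frac sN,\qquad\theta=\sqrt{\frac{\varepsilon r}n}.$$
Then $N^2b\le r\le4N^2b$. By (2), we also have $h\ge4s^2$ and $s\le\theta\le\sqrt r\le r/(4s)$. Divide $W$ into $N^2$ square cells of side $h$, and let $U(q')$ be the cell containing $q'$.

*Step 1: locating the crowd.* For $q\in E$ define the time window
$$J_q=[\,t+\tau(q,t),\ t+\tau(q,t)+\sigma\,]\subset I.$$
By Lemma 1(2), robot $i(q,t)$ has speed at most $6r/s+s$ at time $t$. Along its idle trajectory, its speed is thus at most $6r/s+4s\le7r/s$ throughout $I$. By Lemma 1(3), it is within $4s^2\le h$ of $q$ when $J_q$ begins. It moves at most $7h$ during $J_q$. Throughout $J_q$ it is therefore within $10h$ of every point of $U(q)$.

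For $(q',t')\in W\times I$, put
$$\omega(q',t')=h^{-2}\,\big|\{q\in E\cap U(q'):\ t'\in J_q\}\big|.$$
By Fubini's theorem,
$$0\le\omega\le1,\qquad\int_I\omega(q',t')\,dt'\le\sigma,\qquad |E|=\frac1\sigma\int_I\!\int_W\omega. \tag{4}$$

By Lemma 1(1), each set $\mathcal R_{2s}(g_j(t))$ meets a cell in area at most $6hs^2$. The set defining $\omega(q',t')$ has area $\omega h^2$, so its points have at least $\omega h/(6s^2)$ distinct responders at time $t$. Consequently,
$$\#\{j:\ \|p_j(t')-q'\|\le10h\}\ \ge\ \frac{h}{6s^2}\,\omega(q',t'). \tag{5}$$

*Step 2: requests inside the crowd.* We cover $W\times I$ by four sets, according to how a request at $(q',t')$ would be served. On each set we bound $\sigma^{-1}\iint\omega$.

(a) *The responder is distant: $d(q',t')>10h$.* By (5), $\omega\le6s^2\kappa/h$. Since $h\sigma=rs/N^2\ge bs$, the contribution is at most the first term of (3).

(b) *The response is slow: $\tau(q',t')>\theta$.* Here $\omega\le\tau/\theta$. Since $\sigma\theta\ge s\sqrt{\varepsilon b/n}$, the contribution is at most the second term.

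(c) *We have $\tau(q',t')\le\theta$, and the responder $j$ was in $B(z,2r)$ at time $t$.* Following the idle trajectory until $t'$ and then going to $q'$ takes at most $3s+\theta\le4\theta$. Hence $q'\in\mathcal R_{4\theta}(g_j(t))$. There are fewer than $n$ such robots, so by Lemma 1(1) these points $q'$ lie in a subset of $W$ of area at most
$$n\cdot2r(4\theta)^2=32\varepsilon r^2.$$
This subset does not depend on $t'$. The middle inequality of (4) gives the third term.

(d) *We have $d(q',t')\le10h$ and $\tau(q',t')\le\theta$, and the responder $j$ was outside $B(z,2r)$ at time $t$.* At time $t'$ the responder is within $r/\sqrt2+10h\le r$ of $z$. It has thus traveled at least $r$ in time at most $3s$. Its speed $v=\|w_j(t')\|$ satisfies
$$v\ge\frac r{3s}-3s\ge\frac r{4s}\ge\theta,$$
so $j\in F_W(t')$. Since $\tau(q',t')\le v$, Lemma 1(2) gives $\tau(q',t')\le2d(q',t')/v\le20h/v$. Therefore
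$$q'\in\mathcal R_{20h/v}(g_j(t'))\cap B(p_j(t'),10h).$$
By Lemma 1(1), this set has area at most $8000h^3/v^2$. Using $\omega\le1$ and $h^3/\sigma=r^3/(N^2s)\le4br^2/s$, we obtain the last term.

The four cases are exhaustive, so (3) follows from (4). ∎

To apply Lemma 3, we use the standard device of maximal dyadic squares [10].

**Lemma 4 (Response times at one scale).** *Under (2),*
$$\Pr[s<\tau\le2s]\le C\Big(\varepsilon+\frac{K_\lambda}n+\frac{K_\lambda s^2}b+T_\lambda\sqrt{\frac n{\varepsilon b}}+mbs^2\Big). \tag{6}$$

*Proof.* Call a dyadic subsquare of $\mathcal Q$, with center $z$ and side $r$, *sparse at time $t$* if $B(z,2r)$ then contains fewer than $n$ robots. At each time, the maximal sparse squares partition $\mathcal Q$ up to a null set. For a request $(q,t)$, let $W$ be the maximal sparse square containing $q$, and let $r$ be its side. We divide the requests with $s<\tau\le2s$ into four classes.

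(i) *$\kappa>n$.* This has probability at most $K_\lambda/n$.

(ii) *$\kappa\le n$ and $d>6r$.* If $W\ne\mathcal Q$, its parent is not sparse. At least $n$ robots are then within $(4+\sqrt2)r<6r$ of $q$, which contradicts $\kappa\le n$. So $W=\mathcal Q$ and $d>6$. By Lemma 1(2), the responder has speed at least $3/s-s\ge1/s$. Lemma 2, with time $2s$ and $V=1/s$, bounds the probability by $Cms^4\le Cmbs^2$.

(iii) *$d\le6r$ and $r<1600b$.* Then $q$ lies in $\mathcal R_{2s}(g_j(t))\cap B(p_j(t),9600b)$ for some $j$. By Lemma 1(1), the probability is at most $Cmbs^2$.

(iv) *$d\le6r$ and $r\ge1600b$.* Fix $t$ and sum (3) over the maximal sparse squares of side at least $1600b$. These squares are disjoint, which takes care of the first three terms.

For the last term, fix $j$ and $t'$. For each dyadic $r$, at most nine dyadic squares of side $r$ have their center within $r$ of $p_j(t')$. Also, $j\in F_W(t')$ requires $r\le4s\|w_j(t')\|$. Summing a geometric series gives
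$$\sum_{W:\ j\in F_W(t')}\frac{r^2}{\|w_j(t')\|^2}\le9\cdot\frac43\cdot16s^2.$$
The area occupied by class (iv) at time $t$ is therefore at most
$$32\varepsilon+Cmbs^2+\int_t^{t+3s}\!\!\int_{\mathcal Q}\Big(\frac{6s}b\,\kappa+\frac1s\sqrt{\frac n{\varepsilon b}}\,\tau\Big).$$
It remains to average over $t$. For every measurable $f\ge0$,
$$\int_0^\infty\lambda e^{-\lambda t}\int_t^{t+3s}f(t')\,dt'\,dt\le3s\,e^{3\lambda s}\int_0^\infty\lambda e^{-\lambda t'}f(t')\,dt'.$$
Since $\lambda s\le1/2$, adding the four classes proves (6). ∎

**Theorem 2 (Lower bound in terms of the rank).** *Every DI algorithm satisfies $mK_\pi T_\pi^4\ge c$. In the original units,*
$$T_\pi\ge c\,\Big(\frac{\mathcal A}{u_{\max}^2\,mK_\pi}\Big)^{1/4}.$$

*Proof.* Write $T=T_\lambda$ and $K=K_\lambda$. It suffices to prove $mKT^4\ge c$ for each $\lambda$. Since $mK\ge1$, we may assume $T\le1/2$. Let $\varepsilon_0\in(0,1]$, and for $j=0,1,2,\dots$ take
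$$s=2^{-j}T,\qquad\varepsilon=2^{-j/4}\varepsilon_0,\qquad n=\frac K\varepsilon,\qquad b=\frac{KT^2}{\varepsilon^4}.$$
These values satisfy (2), and each of the first four terms in (6) is at most $\varepsilon$. Hence
$$\Pr[2^{-j}T<\tau\le2^{1-j}T]\le C\big(2^{-j/4}\varepsilon_0+2^{-j}\varepsilon_0^{-4}\,mKT^4\big).$$
We have $\Pr[\tau=0]=0$ and $\Pr[\tau\le2T]\ge1/2$. Summing over $j$ gives
$$\tfrac12\le C\big(\varepsilon_0+\varepsilon_0^{-4}\,mKT^4\big).$$
Choosing $\varepsilon_0$ with $C\varepsilon_0\le1/4$ completes the proof. ∎

### Nearest-Robot Dispatch

When $\kappa\equiv1$, the optimum can be identified exactly. Define $G(x)=x^2/2$ for $x\le v_{\max}$, and $G(x)=v_{\max}x-v_{\max}^2/2$ for $x\ge v_{\max}$. The time needed to travel a distance $x$ from rest is the inverse of $G$ on $[0,\infty)$:
$$\tau_0(x)=\begin{cases}\sqrt{2x},&x\le v_{\max}^2/2,\\ x/v_{\max}+v_{\max}/2,&x\ge v_{\max}^2/2.\end{cases}$$
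The best cost for robots at rest is
$$T_{\rm rest}=\min_{p\in\mathcal Q^m}\mathrm E\,\tau_0\big(\min_j\|p_j-q\|\big).$$
Stations outside $\mathcal Q$ do not help, since projecting them onto $\mathcal Q$ increases no distance to a request.

**Theorem 3 (Optimality of rest).** *For every $m$, every DI algorithm that always dispatches a nearest robot satisfies $T_\pi\ge T_{\rm rest}$. The same holds for any distribution of $q$ on $\mathcal Q$.*

*Proof.* Fix $q$, and let $D_j(t)=\|p_j(t)-q\|$ and $D=\min_jD_j$. These functions are Lipschitz, so all of them are differentiable at almost every $t$. We show that at every such time
$$\tau(q,t)\ge\tau_0(D(t))+\dot D(t). \tag{7}$$

If $D(t)=0$, then $\dot D(t)=0$ and (7) is trivial. Otherwise let $i$ be the responder and put $a=\dot D(t)$. The nonnegative function $D_i-D$ vanishes at $t$, so $\dot D_i(t)=a$. The responder's velocity component in the fixed direction of $q-p_i(t)$ thus starts at $-a$. After time $x$ it is at most $\min\{v_{\max},x-a\}=G'(x-a)$. Integrating,
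$$D(t)\le G(\tau-a)-G(-a).$$
Since $D(t)>0$ and $G$ decreases on $(-\infty,0]$, we must have $\tau-a>0$. As $G(-a)\ge0$, it follows that $\tau-a\ge\tau_0(D(t))$. This is (7).

Integration by parts gives $\int_0^\infty\lambda e^{-\lambda t}\dot D\,dt\ge-\lambda D(0)$. At each time, the mean of $\tau_0(D(t))$ over $q$ is at least $T_{\rm rest}$. Thus $T_\lambda\ge T_{\rm rest}-\lambda\,\mathrm E[D(0)]$, and we let $\lambda\to0^+$. ∎

## 4 Algorithms and their Analyses

We now show that the lower bounds are tight, beginning with nearest-robot dispatch. The section ends with the DD model.

### The Median Stationing (MS) Algorithm

The MS algorithm of [9] parks the robots at the $m$-median of $\mathcal Q$, which minimizes the mean distance to the nearest robot. It always dispatches a nearest robot.

We use two known results. Let $H$ be a regular hexagon of area $1/m$ centered at the origin. Fejes Tóth's theorem [7, 2] states that, for any $m$ points and any nondecreasing $f$,
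$$\int_{\mathcal Q}f\big(\min_j\|p_j-q\|\big)\,dq\ge m\int_Hf(\|x\|)\,dx. \tag{8}$$
Also, $\sqrt m$ times the mean distance to the $m$-median tends to $c_{\rm hex}\approx0.377$, the first moment of a regular hexagon of unit area [11].

**Theorem 4 (Analysis of the MS algorithm).** *For uniform demand in the square, $T_{\rm MS}\le(1+\eta_m)T_{\rm rest}$, where $\eta_m$ depends only on $m$ and tends to zero.*

*Proof.* Let $\ell=m^{-1/2}$, and let $\ell X$ be the distance from $q$ to the nearest median location. Let $\ell Y$ be the norm of a uniform point of $H$. Then $Y\le1$ and $\mathrm EY=c_{\rm hex}$. By (8), we can couple the variables so that $X\ge Y$. Put $\delta_m=\mathrm E[X-Y]$, which tends to zero.

The function $\tau_0$ is concave and vanishes at zero, so it is subadditive. Jensen's inequality and (8) give
$$T_{\rm MS}\le\mathrm E\,\tau_0(\ell Y)+\tau_0(\ell\delta_m),\qquad T_{\rm rest}\ge\mathrm E\,\tau_0(\ell Y)\ge c_{\rm hex}\,\tau_0(\ell).$$
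Since $\tau_0(x)/\sqrt x$ is nondecreasing and $\tau_0(x)/x$ is nonincreasing, $\tau_0(\ell\delta_m)\le(\delta_m+\sqrt{\delta_m})\,\tau_0(\ell)$. Take $\eta_m=(\delta_m+\sqrt{\delta_m})/c_{\rm hex}$. ∎

**Remark 3.** By Theorems 3 and 4, MS is asymptotically optimal among nearest-robot algorithms, uniformly in the density of the network. The DI reconfiguration of [9] therefore requires a change of dispatch rule.

### The Lattice Shuttling (LS) Algorithm

As in strip loitering [6, 9], the robots travel along lanes and serve a request by steering sideways. Here the lanes are staggered so that the robots are evenly spread, and the speed is chosen according to $k$. The steering maneuver is the following.

**Lemma 5 (Steering).** *A robot at the origin with velocity $(w,0)$, where $0<w\le v_{\max}/2$, can reach $(x,y)$ in time $x/w$ whenever $x>0$ and $2|y|\le\min\{x,(x/w)^2\}$.*

*Proof.* Apply the constant acceleration $(0,2yw^2/x^2)$, whose norm is at most $1$. The lateral speed is at most $2|y|w/x\le w$, so the speed limit is respected. ∎

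Given $m$ and $k$, put
$$\ell=\sqrt{32/m},\qquad\nu=\Big\lfloor\min\Big\{\sqrt{k/98},\ \big(\bar v^2/(4\ell)\big)^{1/3}\Big\}\Big\rfloor .$$
Any robots left unused below are parked at distance $1$ from $\mathcal Q$.

If $\nu=0$, divide $\mathcal Q$ into $\lfloor\sqrt m\rfloor^2$ equal squares. Park a robot at the center of each, and dispatch a nearest one.

If $\nu\ge1$, put $v=\sqrt{\nu^3\ell}$. Then $v\le\bar v/2$ and $\nu\ell\le v^2\le1/4$. The *anchors* are the points of the lattice
$$\{(j\ell,\ i\ell+j\ell/\nu):\ i,j\in\mathbb Z\}$$
that lie in $[-1,2]^2$. There are at most $(3/\ell+1)^2\le m/2$ of them. They lie on horizontal *lanes* that are $\ell/\nu$ apart, with spacing $\nu\ell$ along each lane.

Let $\xi$ be a $4v$-periodic function whose derivative is a triangle wave between $-v$ and $v$ with slopes $\pm1$. Center it so that $|\xi|\le v^2/2$. Two fleets each have one robot per anchor. Their horizontal displacements from the anchors are $\xi(t)$ and $\xi(t+v)$, respectively. Since $|\dot\xi(t)|+|\dot\xi(t+v)|=v$, at every time some fleet has speed $w\in[v/2,v]$.

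When a request appears, select such a fleet and the lane nearest to the request. Dispatch the robot of that fleet and lane for which the request lies ahead by a horizontal distance $x\in[\nu\ell,2\nu\ell)$. This robot exists, because its anchor is within $2\nu\ell+v^2/2\le5/8$ of the request horizontally and within $1/8$ vertically.

**Theorem 5 (Analysis of the LS algorithm).** *For all $m\ge1$ and $k\ge1$, and every request $(q,t)$, the LS algorithm satisfies*
$$\kappa(q,t)\le k,\qquad\tau(q,t)\le C\Big((mk)^{-1/4}+(m\bar v)^{-1/3}+\frac1{v_{\max}\sqrt m}\Big).$$

*Proof.* Suppose $\nu\ge1$. The lateral offset $y$ of the request satisfies $2|y|\le\ell/\nu\le x$. Also,
$$\sqrt{\ell/\nu}\le x/w\le4\sqrt{\ell/\nu}.$$
Lemma 5 therefore gives $\tau\le4\sqrt{\ell/\nu}$. As $\nu$ is at least half the minimum that defines it,
$$\tau\le C\big(\ell^{1/2}k^{-1/4}+\ell^{2/3}\bar v^{-1/3}\big),$$
which gives the required bound.

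The responder is within $3\nu\ell\le3/4$ of the request. An axis-parallel square of side $6\nu\ell$ contains at most $(6\nu+1)^2$ robots of each fleet. Hence $\kappa\le98\nu^2\le k$.

Suppose $\nu=0$. Then $\kappa=1$, and $\tau_0(x)\le\sqrt{2x}+x/v_{\max}$ gives
$$\tau\le C\big(m^{-1/4}+m^{-1/2}/v_{\max}\big).$$
Either $k<98$, in which case $m^{-1/4}\le C(mk)^{-1/4}$, or $\bar v^2<4\ell$, in which case $m^{-1/4}\le C(m\bar v)^{-1/3}$. ∎

**Remark 4.** This completes the proof of (1). Since Theorem 5 holds for every request, (1) remains true if the rank is bounded in the worst case, if the cost is measured in the worst case, or both. For fixed physical parameters it reads
$$T_{\rm opt}(k)=\begin{cases}\Theta\big((mk)^{-1/4}\big),&1\le k\le m^{1/3},\\ \Theta\big(m^{-1/3}\big),&k\ge m^{1/3}.\end{cases}$$
Improving on MS by a factor $F$ thus requires mean rank $\Omega(F^4)$. Every algorithm within a constant factor of the unrestricted optimum, including SL, has mean rank $\Omega(m^{1/3})$.

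**Remark 5.** Theorem 2 fails for the state of the network at a single instant. Take $v_{\max}=1$ and $m=M^7$, with $M$ a large integer. Divide $\mathcal Q$ into $M^4$ squares of side $M^{-2}$. Around each center, space $M^3$ robots evenly on a circle of radius $M^{-4}$, moving radially outward at speed $1/2$.

Discard the requests within $8M^{-3}$ of a center or within $2M^{-4}$ of the boundary of a square. They occupy area $O(M^{-2})$ and take time $O(1)$. For any other request, at distance $\varrho$ from the center of its square, the nearest robot belongs to that square. Relative to this robot's heading, the request has coordinates $\varrho/2\le x\le\varrho$ and $|y|\le4\varrho M^{-3}$. Lemma 5 applies and gives $\tau\le2\varrho=O(M^{-2})$.

So at this instant the rank is $1$ and the mean response time is $O(m^{-2/7})=o(m^{-1/4})$. By Theorem 2, no motion can sustain this performance.

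### The Rectangular Stationing (RS) Algorithm

We return to the original units. A DD robot [9] with half-axle $\rho$ can drive forward or backward at speed $w_{\max}$, and can turn in place at rate $w_{\max}/\rho$. Cost and rank are defined as before.

Let $M=\lfloor m^{1/3}\rfloor$, and divide $\mathcal Q$ into $M$ equal columns and $M^2$ equal rows. Park a robot with horizontal heading at the center of each rectangle, and park the remaining robots far away. Dispatch the robot whose rectangle contains the request.

**Theorem 6 (Analysis of the RS algorithm).** *For DD robots, the RS algorithm always dispatches a nearest robot, and*
$$T_{\rm RS}\le\frac{\sqrt{\mathcal A}+3(\rho\sqrt{\mathcal A})^{1/2}}{w_{\max}\lfloor m^{1/3}\rfloor}.$$

*Proof.* The rectangles are the Voronoi cells of their centers, so $\kappa\equiv1$. Let $(x,y)$ be the displacement of the request from its responder. By symmetry we may assume $x,y\ge0$. If $y=0$, the robot drives straight.

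Otherwise it reverses by $L=\sqrt{\rho y}$, turns through $\arctan(y/(x+L))\le y/L$, and drives a distance of at most $x+L+y$. In both cases,
$$w_{\max}\tau\le x+y+3\sqrt{\rho y}.$$
The bound follows from $x\le\sqrt{\mathcal A}/(2M)$ and $y\le\sqrt{\mathcal A}/(2M^2)$. ∎

**Remark 6.** For fixed physical parameters, this matches the order of the DD lower bound in [9, Theorem 1]. The two robot models have the same optimal exponent, but attaining it takes rank $1$ for DD robots and mean rank of order $m^{1/3}$ for DI robots.

## 5 Conclusion

For DI robots serving rare, uniform requests in a square, we determined the optimal coverage cost under every bound on the dispatch rank, up to an absolute factor. The gain from loitering grows as the fourth root of the rank until the unrestricted optimum is reached. Under nearest-robot dispatch there is no gain, for any network size or demand distribution.

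We have not optimized the constants in (1). Finding the sharp constant in the range $1\ll k\ll m^{1/3}$ remains open. So does the corresponding trade-off for vehicles with higher-order dynamics, and for arrival rates at which nearby robots may be busy.
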